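# Robust Identifiability of Tensor Decompositions Beyond Kruskal's Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniqueness theorems for tensor decompositions are the standard route to identifiability in latent variable models. Kruskal's theorem has a robust form, which yields polynomial sample complexity. To our knowledge, none has been available for its generalization by Lovitz and Petrov. We show that the expected polynomial version is false, and we prove the version that holds. For $R$ terms of order $\ell$, with ranks counted at singular value threshold $\sigma$, the Lovitz–Petrov condition amplifies noise by at most $(R\ell/\sigma)^{O(R+\ell)}$. The exponent drops to $O(\ell\log R)$ when the condition holds with constant slack, and to $O(\ell)$ under Kruskal's condition. Examples show that exponents of order $R$, $\log R$ and $\ell$, respectively, are necessary. The bounds are linear in the noise and independent of the ambient dimensions, and they hold against competing decompositions of arbitrarily large norm.

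## 1 Introduction

A tensor decomposition writes a multiway array as a short sum of rank-one terms. Mixtures of product distributions, topic models and hidden Markov models all have moments of this form, with one term per hidden state. Proving that such a model is identifiable usually means proving that the decomposition is unique (Allman et al., 2009).

A learner sees the tensor only up to sampling error. What matters statistically is therefore whether two decompositions of *nearly* the same tensor have *nearly* the same terms. Bhaskara et al. (2014) proved this, with polynomial loss, under a robust form of Kruskal's condition.

Kruskal's condition is governed by the worst subset of each factor matrix. Three dependent columns reduce the contribution of that matrix to 2, however well spread the other columns are. Lovitz and Petrov (2023) removed this defect by comparing each subset of terms with its own ranks. Their theorem is exact, and leaves open how much noise such models tolerate and how many samples they need. We answer this question.

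- We show that the robust Lovitz–Petrov condition **does not give polynomial identifiability** (Theorem 3.3). It admits three-view latent class models that need $2^{\Omega(R)}$ samples.
- We introduce an **efficiently checkable certificate** that implies stability against every competing decomposition (Theorem 3.5).
- We prove a **robust Lovitz–Petrov theorem**, with exponents matching the lower bounds up to constant factors (Theorem 3.6). It includes a robust Kruskal theorem with no norm bound on the competitor and an exponent linear in the order.

## 2 Related Work

Kruskal (1977) proved uniqueness for third-order tensors, and Sidiropoulos and Bro (2000) extended it to all orders. Lovitz and Petrov (2023) derived their generalization from a splitting theorem for matroids of product tensors. Sivan (2026) recently gave a polynomial-time decomposition algorithm under these conditions. Our subject is the noise that any estimator can tolerate, and we claim no priority for the noiseless version of our argument.

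The closest result to ours is the robust Kruskal theorem of Bhaskara et al. (2014). Its loss is polynomial for each fixed order, and depends on an assumed bound on the competing factors. Gordon et al. (2024) learn $\zeta$-separated mixtures of $R$ product distributions on $2R-1$ bits from $(1/\zeta)^{O(R)}$ samples, a case in which all Kruskal ranks equal 2. Evert and De Lathauwer (2022) give neighborhoods in which best low-rank approximations exist, when two factor matrices have full column rank. The condition number of Breiding and Vannieuwenhoven (2018) applies more widely, but controls only competitors that are already close.

Our proof uses a skew-symmetric flattening, a tool that goes back to Strassen (1983); see Landsberg and Ottaviani (2013) and Kothari et al. (2024). Cutting a family of subspaces by common hyperplanes is the geometric Dilworth truncation of Lovász (1977); see also Antolini et al. (2026). We match subspaces first and individual terms second, as in stability proofs for sparse coding (Garfinkle and Hillar, 2019; Nelson et al., 2026). Our certificates come from quantitative forms of the transversal theorem of Rado (1942). To prove these we use the capacity inequality of Gurvits (2008), distances from a column to the span of the others (Rudelson and Vershynin, 2008), and an analogue of short augmenting paths in expanders (Motwani, 1994).

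## 3 From Uniqueness to Stability

**Tensor decompositions.** Fix $R\ge2$ and $\ell\ge3$. We consider
$$T=\sum_{a=1}^R T_a,\qquad T_a=\lambda_a\,u_a^1\otimes\cdots\otimes u_a^\ell, \tag{1}$$
with unit vectors $u_a^j\in\mathbb R^{d_j}$ and weights $0<|\lambda_a|\le1$. Put $\lambda=\min_a|\lambda_a|$. The norm $\|\cdot\|$ is Euclidean for vectors, the operator norm for matrices, and the Frobenius norm for tensors. The $k$th largest singular value of a matrix $M$ is $s_k(M)$.

**Robust ranks.** For $S\subseteq[R]$, let $U^j_S$ have columns $u^j_a$, $a\in S$. Given $\sigma\in(0,1]$, let $r_j(S)$ count the singular values of $U_S^j$ that are at least $\sigma$, and put $r(S)=\sum_jr_j(S)$.

### 3.1 Quantifying uniqueness

**Definition 3.1 (Stability).** The decomposition (1) is *$K$-stable* if the following holds for all $0<\epsilon\le\lambda^2/K$. Let $T'=\sum_{b=1}^RT_b'$, where $T'_b=\lambda_b'v_b^1\otimes\cdots\otimes v_b^\ell$ has unit factors and an arbitrary real weight. If $\|T-T'\|\le\epsilon$, then after reordering terms and moving signs between factors and weights,
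$$|\lambda_a-\lambda_a'|,\quad\|u_a^j-v_a^j\|,\quad\|T_a-T_a'\|\ \le\ K\epsilon/\lambda\qquad\text{for all }a,j.$$

Nothing is assumed about the competitor except its number of terms.

**Definition 3.2 (Robust rank conditions).** The decomposition is *$\sigma$-LP with slack $\gamma\in[0,1]$* if
$$r(S)\ge2|S|+\ell-1+\gamma(|S|-2)\qquad\text{whenever }|S|\ge2. \tag{2}$$
For $\gamma=0$ we say *$\sigma$-LP*. It is *$\sigma$-Kruskal* if there are integers $2\le k_j\le R$ with $\sum_jk_j\ge2R+\ell-1$ such that any $k_j$ columns of $U^j_{[R]}$ have least singular value at least $\sigma$.

A decomposition satisfies the hypothesis of Lovitz and Petrov exactly when it is $\sigma$-LP for some $\sigma>0$. The $\sigma$-Kruskal condition implies the $\sigma$-LP condition, because $r_j(S)\ge\min(|S|,k_j)$ and
$$\sum_j\min(x,k_j)\ge2x+\ell-1\qquad(2\le x\le R). \tag{3}$$
Indeed, the left side of (3) is concave and the inequality holds at both endpoints.

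Three difficulties separate uniqueness from stability.

1. **Cancellation across scales.** An approximate dependency can have geometrically decaying coefficients, so that no single subset $S$ detects it.
2. **Diverging competitors.** Large rank-one terms can cancel to give a bounded tensor (de Silva and Lim, 2008). Compactness therefore gives no bound.
3. **Rank counts and conditioning.** Condition (2) concerns exponentially many matrices separately, and these counts must be combined into a singular value bound.

We take them in turn.

### 3.2 Cancellation across scales

The first difficulty causes a loss that no proof can avoid.

**Theorem 3.3 (Impossibility).** *In each case below there are $R$-term decompositions $T$ and $T'$, with all weights of $T$ equal to 1, such that some term of $T'$ is at distance at least $1/2$ from every term of $T$.*

*(a) Let $\ell=3$, let $R\ge4$ be even, and let $\sigma\le1/10$. Both decompositions are $\sigma$-LP, and $\|T-T'\|\le(10\sigma)^{(R-2)/4}$.*

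*(b) Let $\ell=3$, let $R\ge4$ be a power of two, and let $\sigma$ be small enough in terms of $R$. Both are $\sigma$-LP with slack $1/7$, and $\|T-T'\|\le\sigma^{(\log_2R-1)/9}$.*

*(c) Let $\ell=2R-1$, and let $\sigma$ be small enough in terms of $R$. Then $T$ is $\sigma$-Kruskal, and $\|T-T'\|\le C_R\,\sigma^{(\ell-1)/2}$.*

*In (a) and (b), all dimensions are at most $R+1$ and the weights of $T'$ lie in $[1,\sqrt2]$.*

Appendix A.1 contains the constructions. Part (a) gives exponential instability at the constant threshold $\sigma=1/40$. Part (b) shows that constant slack does not restore a polynomial bound. Part (c) is the classical moment-matching example, included for comparison.

### 3.3 Diverging competitors

To handle competitors of unbounded norm, we attach a subspace to each term, independently of its weight. Let $D=\sum_jd_j$. The *stacked matrix* $F_a\in\mathbb R^{D\times\ell}$ has as its $j$th column the vector $u_a^j$, placed in the $j$th block of $\mathbb R^D=\bigoplus_j\mathbb R^{d_j}$. Its columns are orthonormal. The concatenation $F_S=[F_a]_{a\in S}$ is block diagonal after reordering columns, so it has exactly $r(S)$ singular values at least $\sigma$.

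Write $P_X^\perp$ for the projector onto the orthogonal complement of the column space $\operatorname{col}X$.

**Definition 3.4 (Certificate).** Let $X=[X_1,\dots,X_R]$, where $X_a$ consists of two vectors of norm at most 1 in $\operatorname{col}F_a$. For $\eta,\nu\in(0,1]$, we call $X$ an *$(\eta,\nu)$-certificate* if:

- **(C1)** $s_{2R}(X)\ge\eta$.
- **(C2)** For each $a$, the largest $\ell-2$ singular values of $P_X^\perp F_a$ are at least $\eta$, and their product is at least $\nu$.
- **(C3)** For $a\ne b$, $s_{2R+\ell-1}([X,F_a,F_b])\ge\eta$.

In words, we select a plane from each subspace, and these planes are independent. Restoring one full subspace adds $\ell-2$ dimensions, and restoring two adds more. One may always take $\nu=\eta^{\ell-2}$.

**Theorem 3.5 (Certified stability).** *A decomposition with an $(\eta,\nu)$-certificate is $K$-stable for $K=\big((R\ell)^\ell/(\eta\nu)\big)^C$, where $C$ is an absolute constant.*

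The proof, in Appendix A.2, builds a linear map that sends rank-one tensors to matrices of rank at most 2, and sends $T$ to a matrix with column space $\operatorname{col}X$. The subspace of each competing term must then contain a plane close to $\operatorname{col}X$. After a small random perturbation of $X$, condition (C3) allows this only for subspaces close to some $\operatorname{col}F_a$.

### 3.4 Rank counts and conditioning

Independent random planes provide a certificate, whose quality depends on how quickly $r(S)$ grows. This gives our main result, proved in Appendix A.3.

**Theorem 3.6 (Robust Lovitz–Petrov theorem).** *There is an absolute constant $C$ such that the decomposition (1) is $K$-stable with $K=(R\ell/\sigma)^{CE}$, where*

*(a) $E=R+\ell$ if it is $\sigma$-LP;*

*(b) $E=\ell\gamma^{-1}\log R$ if it is $\sigma$-LP with slack $\gamma>0$;*

*(c) $E=\ell$ if it is $\sigma$-Kruskal.*

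Each example in Theorem 3.3 forces $K\ge1/(2\|T-T'\|)$. The exponents are therefore optimal up to constant factors: in (a) for $\ell=3$, in (b) for $\ell=3$ and $\gamma=1/7$, and in (c) for $\ell=2R-1$.

## 4 Latent Class Models

A latent class model draws a class $a\in[R]$ with probability $\pi_a$, and then draws $\ell$ conditionally independent views with laws $\mu_a^j$ on $[d_j]$. The observed law is
$$T=\sum_a\pi_a\,\mu_a^1\otimes\cdots\otimes\mu_a^\ell.$$
After normalizing the factors this has the form (1), with $\lambda\ge\min_a\pi_a\prod_jd_j^{-1/2}$. The parameters of class $a$ are read off from the marginals of $T_a$.

**Corollary 4.1 (Sample complexity).**

*(a) Assume any hypothesis of Theorem 3.6. Given $n$ samples, take the $R$-class model closest to the empirical law in Frobenius norm. Put $\epsilon_n=2\big(1+\sqrt{\log(1/\beta)}\big)/\sqrt n$. If $\epsilon_n\le\lambda^2/K$, then with probability at least $1-\beta$ every term is recovered to within $K\epsilon_n/\lambda$.*

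*(b) There is an absolute constant $C$ with the following property. For large even $R$, consider the three-view models that are $R^{-C}$-LP, with alphabets of size at most $2R+2$ and class probabilities at least $1/(CR)$. Recovering all terms to within $R^{-C}$, with probability $2/3$, requires $2^{\Omega(R)}$ samples in the worst case.*

The proof is in Appendix A.4. For $2R-1$ binary views, part (a) gives the $(1/\zeta)^{O(R)}$ dependence on separation obtained by Gordon et al. (2024).

## 5 Discussion

Kruskal's condition and the Lovitz–Petrov condition give the same exact conclusion, but their statistical guarantees differ. With three views, the first ensures polynomial sample complexity, while the second permits exponential sample complexity. Constant slack reduces the cost to quasi-polynomial.

The certificate can also be used on a fitted model. Computing Kruskal ranks is NP-hard (Tillmann and Pfetsch, 2014), whereas checking a certificate takes $O(R^2)$ singular value decompositions. A good certificate shows that every other $R$-term fit of nearly the same tensor has nearly the same terms.

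**Limitations.** Our results are information-theoretic, and we give no efficient estimator. The competitor must have at most $R$ terms. We have not optimized the constant $C$ or the dependence on $\lambda$. The lower bounds match only in the regimes stated after Theorem 3.6; in particular, we do not determine the joint dependence on $\ell$ and $\gamma$ in part (b).

## A Proofs

**Notation.** We write $M^+$ for the pseudoinverse, $\operatorname{vol}M=\sqrt{\det M^\top M}$, and $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. We use three standard facts.

- **(F1)** If $g$ is standard Gaussian, then $\Pr(\|b+Ag\|<\delta\|A\|)\le\delta$ for any fixed $A$ and $b$. This follows by projecting onto the top left singular vector of $A$.
- **(F2)** If $P$ projects onto the orthogonal complement of a subspace of dimension less than $k$, then $\|PM\|\ge s_k(M)$.
- **(F3)** Suppose two subspaces have equal dimension and every unit vector of one is within $\alpha$ of the other. Then their projectors differ by at most $\alpha$.

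### A.1 Impossibility

Parts (a) and (b) share a reduction. Suppose we have unit vectors $u_a^1,u_a^2$ and numbers $|c_a|\le1$, with $|c_a|=1/2$ for some $a$. Take orthonormal vectors $e_0,e_1,\dots,e_R$ and set
$$T=\sum_{a=1}^Ru_a^1\otimes u_a^2\otimes e_a,\qquad T'=\sum_{a=1}^Ru_a^1\otimes u_a^2\otimes(e_a+c_ae_0).$$
A term of $T'$ with $|c_a|=1/2$ is at distance at least $1/2$ from every term of $T$, and
$$\|T-T'\|=\Big\|\sum_ac_a\,u_a^1\otimes u_a^2\Big\|_F.$$
For $\sigma\le1/\sqrt2$, both decompositions have $r_3(S)=|S|$. Condition (2) thus becomes
$$r_1(S)+r_2(S)\ge|S|+2+\gamma(|S|-2). \tag{4}$$

*Proof of Theorem 3.3(a).* Put $\rho=\sqrt{10\sigma}\le1$ and $L=R/2-1$. Take orthogonal copies $E_0,\dots,E_{L+1}$ of $\mathbb R^2$. Mode 1 is the sum of the even copies, and mode 2 is the sum of the odd ones. Write $b^{[t]}$ for the copy of $b\in\mathbb R^2$ in $E_t$, with $b^{[-1]}=0$.

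Let $\mathcal B_t$ be the standard basis for even $t$, and the basis $(1,\pm1)/\sqrt2$ for odd $t$. Terms are indexed by $a=(t,b)$, with $0\le t\le L$ and $b\in\mathcal B_t$. Define
$$p_a=b^{[t]},\qquad q_a=b^{[t-1]}+\rho\, b^{[t+1]}.$$
These lie in different modes. Let $u_a^1,u_a^2$ be $p_a$ and $q_a/\|q_a\|$, in the appropriate order.

**Claim.** The coefficients $c_a=(-\rho)^t\|q_a\|/(2\rho)$ give $\|T-T'\|\le\rho^L$.

**Proof of claim.** We have $|c_a|\le1$, and $c_a=1/2$ at level $t=0$. Let $I_t$ be the identity matrix pairing $E_t$ with $E_{t+1}$, and let $I_{-1}=0$. Summing $\|q_a\|\,u_a^1\otimes u_a^2$ over level $t$ gives $I_{t-1}+\rho I_t$. The sum over levels telescopes:
$$\sum_ac_a\,u_a^1\otimes u_a^2=\frac1{2\rho}\sum_{t=0}^L(-\rho)^t(I_{t-1}+\rho I_t)=\tfrac12(-\rho)^LI_L.$$

**Claim.** Inequality (4) holds with $\gamma=0$.

**Proof of claim.** The vectors $p_c$, $c\in S$, are orthonormal. Let $a=(t,b)$ and $a'=(t',b')$ be two elements of $S$ of highest levels, with $t\ge t'$. Consider
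$$v=\sum_{c\in S}x_cp_c+y'q_{a'}+yq_a.$$
The vector $b^{[t+1]}$ is orthogonal to every $p_c$ and to $q_{a'}$. Hence $|y|\le\|v\|/\rho$.

The only $p_c$ that can lie in $E_{t'+1}$ is $p_a$, and in that case the lines through $b$ and $b'$ meet at angle $\pi/4$. So $q_{a'}$ is at distance at least $\rho/\sqrt2$ from the span of the $p_c$. Using $\|q_a\|,\|q_{a'}\|\le\sqrt2$, we obtain $|y'|\le3.5\|v\|/\rho^2$ and then $\|x\|\le7.4\|v\|/\rho^2$.

After normalization, these $|S|+2$ vectors therefore have least singular value at least $\rho^2/10=\sigma$. They are columns of $\operatorname{diag}(U_S^1,U_S^2)$, which proves the claim.

Since $\rho^L=(10\sigma)^{(R-2)/4}$, part (a) follows. ∎

*Proof of Theorem 3.3(b).* Write $R=2^{L+1}$. Index the terms by the nodes of a complete binary tree of depth $L$, together with one extra index $o$. Let $\rho\to0$ with $R$ fixed.

Take orthonormal vectors $p_{\rm root}$ and $f_a$, one $f_a$ for each node. Let $(\cos\phi,\sin\phi)$ and $(\sin\phi,-\cos\phi)$ be eigenvectors of $\begin{pmatrix}0&1\\1&\rho\end{pmatrix}$, with eigenvalues $\mu_+,\mu_-$ and $\phi\to\pi/4$. Writing $a+$ and $a-$ for the children of $a$, define
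$$p_{a+}=\cos\phi\,p_a+\sin\phi\,f_a,\qquad p_{a-}=\sin\phi\,p_a-\cos\phi\,f_a.$$
We use the same formulas at the bottom level. Put $q_a=p_a+\rho f_a$ and $q_o=p_{\rm root}$, and let $u_a^1=u_a^2=q_a/\|q_a\|$. For each node,
$$q_aq_a^\top=p_ap_a^\top+\rho\big(\mu_+p_{a+}p_{a+}^\top+\mu_-p_{a-}p_{a-}^\top\big).$$
Set $\beta_o=-1$, $\beta_{\rm root}=1$ and $\beta_{a\pm}=-\rho\mu_\pm\beta_a$. Then $\sum_a\beta_aq_aq_a^\top$ telescopes to $O(\rho^{L+1})$. So $c_a=\beta_a\|q_a\|^2/2$ gives $\|T-T'\|\le\rho^L$ for small $\rho$.

It remains to check (4) with $\sigma=\rho^9$ and $\gamma=1/7$.

**Claim.** If $|S|\le8$, then $r_1(S)=|S|$.

**Proof of claim.** Order $S$ by depth, with $o$ first. Each $f_a$ is orthogonal to all earlier $q_c$, and $\langle f_a,q_a\rangle=\rho$. The volume of $U^1_S$, and hence its least singular value, is $\Omega(\rho^8)$.

**Claim.** If $|S|\ge9$, then $r_1(S)\ge2|S|/3$.

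**Proof of claim.** Let $E_b$ be spanned by $p_b$ and the vectors $f_c$ with $c$ in the subtree rooted at $b$. Incomparable nodes have orthogonal spaces. If $c$ is a proper ancestor of $b$, the projection of $q_c$ onto $E_b$ is $\langle q_c,p_b\rangle p_b$, and this coefficient has a positive limit.

Regard $S^\circ=S\setminus\{o\}$ as a forest under ancestry. Call $a\in S^\circ$ *good* if one of the following applies, and assign it a corresponding test vector.

- If $a$ is a leaf of the forest, take $\tau_a=q_a$.
- If $a$ has a forest child $b$ that is a leaf, take $\tau_a=p_b-f_b/\rho$. This is orthogonal to $q_b$.
- If $a$ has exactly one forest child, take $\tau_a=p_{a'}$, where $a'$ is a tree child of $a$ whose subtree misses $S$.

For $c\in S^\circ$ we have $\langle\tau_a,q_c\rangle=0$ unless $c$ is $a$ or an ancestor of $a$. On good nodes, the matrix of these inner products is triangular and converges to a matrix with positive diagonal. Since $\|\tau_a\|=O(1/\rho)$, the good columns have least singular value $\Omega(\rho)$.

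Suppose $x\ge1$ nodes are not good. Each has at least two children, none of them a leaf. Deleting the leaves therefore gives a forest with at least $x+1$ leaves, each of which has a deleted child. Thus $|S^\circ|\ge3x+2$, which also holds for $x=0$. The number of good nodes is at least $(2|S^\circ|+2)/3\ge2|S|/3$.

Finally, $r_2=r_1$, and $4|S|/3\ge|S|+2+(|S|-2)/7$ when $|S|\ge9$. This proves (4). ∎

*Proof of Theorem 3.3(c).* Let $q_a=(1,2a\sigma)$ and $u_a^j=q_a/\|q_a\|$ for all $j$. For small $\sigma$, the decomposition with unit weights is $\sigma$-Kruskal with all $k_j=2$.

Obtain $T'$ by adding $(-1)^a\binom{R-1}{a-1}q_a^{\otimes\ell}$ to the $a$th term. The first term of $T'$ tends to zero with $\sigma$. The difference $T'-T$ is a finite difference of order $R-1$, so its norm is $O(\sigma^{R-1})$. ∎

### A.2 Certified stability

Put $Q=(R\ell)^\ell/(\eta\nu)$. In this subsection, $x\lesssim y$ means $x\le Q^Cy$ for an absolute constant $C$. Let $t_a=u_a^1\otimes\cdots\otimes u_a^\ell$.

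Fix a competitor with $\|T-T'\|\le\epsilon\le\lambda^2/K$, where $K$ is a sufficiently large power of $Q$. Let $F_b'$ be its stacked matrices, and put $\Pi_b=P_{F_b'}^\perp$.

We will perturb the certificate, so the first two lemmas allow any *relaxed certificate*: a matrix $X$ as in Definition 3.4, with parameters $(\eta/2,\nu/2)$ and columns of norm at most 2. The first lemma constructs the flattening.

**Lemma A.1.** *For a relaxed certificate $X$, there is a linear map $\Omega$ from tensors to skew-symmetric $D\times D$ matrices such that:*

1. *$\|\Omega(E)\|\lesssim\|E\|$ for every tensor $E$.*
2. *A rank-one tensor with stacked matrix $F$ maps to a matrix of rank at most 2, with columns in $\operatorname{col}F$.*
3. *$\Omega(t_a)=\zeta_aX_aJX_a^\top$, where $1\lesssim|\zeta_a|\lesssim1$.*

*Proof.* Let $Z$ have $\ell-2$ independent standard Gaussian columns in $\operatorname{col}F_{[R]}\cap(\operatorname{col}X)^\perp$. This space has dimension at most $R\ell$, so $\|Z\|_F\le2\sqrt R\,\ell$ with probability at least $3/4$.

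The matrix $P_X^\perp F_a$ has rank exactly $\ell-2$. By its singular value decomposition, $\operatorname{vol}(F_a^\top Z)$ is at least $\nu/2$ times the absolute determinant of a standard Gaussian matrix of size $\ell-2$. Apply (F1), with $\delta=1/(4R\ell)$, to the distance of each column from the span of the preceding ones. A union bound shows that some $Z$ satisfies both the norm bound and
$$\operatorname{vol}(F_a^\top Z)\ge(\nu/2)\,\delta^{\ell-2}\qquad\text{for all }a.$$

Fix this $Z$. For a rank-one tensor with stacked matrix $F$, define
$$x^\top\,\Omega(v^1\otimes\cdots\otimes v^\ell)\,y=\det\big(F^\top[x,y,Z]\big).$$
This is multilinear in the $v^j$, so it extends linearly. Expanding the determinant writes $x^\top\Omega(E)y$ as a signed sum of $\ell!$ inner products of $E$ with rank-one tensors. Each of these tensors has norm at most $\|x\|\|y\|\|Z\|_F^{\ell-2}$, which proves (1).

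The image of a rank-one tensor is $F\Gamma F^\top$, where $\alpha^\top\Gamma\beta=\det[\alpha,\beta,F^\top Z]$. If $F^\top Z$ has dependent columns, then $\Gamma=0$. Otherwise $\Gamma$ has the plane $\ker(Z^\top F)$ as its column space, and $\|\Gamma\|=\operatorname{vol}(F^\top Z)$. This proves (2).

Write $X_a=F_aC_a$. Since $Z^\top X_a=0$, the plane for $F=F_a$ is $\operatorname{col}C_a$. Hence $\Gamma=\zeta_aC_aJC_a^\top$, with $|\zeta_a|=\operatorname{vol}(F_a^\top Z)/\operatorname{vol}X_a$. As $\eta^2/4\le\operatorname{vol}X_a\le4$, this proves (3). ∎

Let $W=\operatorname{diag}(\lambda_a\zeta_aJ)$, so that $\Omega(T)=XWX^\top$. Put $W'=X^+\Omega(T')X^{+\top}$. The second lemma finds, for each competing term, a plane that its subspace nearly shares with $\operatorname{col}X$.

**Lemma A.2.** *The matrix $W'$ is invertible, and $\|W'^{-1}-W^{-1}\|\lesssim\epsilon/\lambda^2$. There are planes $Y_1,\dots,Y_R\subseteq\mathbb R^{2R}$ and an absolute constant $C_0$ such that, with $\theta=Q^{C_0}\epsilon/\lambda$,*
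$$\|\Pi_bXc\|\le\theta\|c\|\qquad(c\in Y_b), \tag{5}$$
$$c^\top W'^{-1}c'=0\qquad(c\in Y_b,\ c'\in Y_{b'},\ b\ne b'). \tag{6}$$

*Proof.* We have $\|W'-W\|\lesssim\epsilon$ and $\|W^{-1}\|\lesssim1/\lambda$. This gives the first assertion, together with $\|W'^{-1}\|\lesssim1/\lambda$.

Thus $\Omega(T')$ has rank at least $2R$. It is also a sum of $R$ matrices of rank at most 2. So each summand has rank 2, and
$$\operatorname{col}\big(\Omega(T')X^{+\top}\big)=\operatorname{col}\Omega(T')=\bigoplus_b\operatorname{col}\Omega(T_b').$$
The map $X^+$ sends this space bijectively onto $\mathbb R^{2R}$. Define $Y_b=X^+\operatorname{col}\Omega(T_b')$.

Let $c=X^+y$ with $y\in\operatorname{col}\Omega(T_b')$. Then $y=\Omega(T')X^{+\top}W'^{-1}c$. Since $P_X^\perp\Omega(T)=0$,
$$y-Xc=P_X^\perp y=P_X^\perp\,\Omega(T'-T)\,X^{+\top}W'^{-1}c.$$
The right side has norm $\lesssim(\epsilon/\lambda)\|c\|$, and $\Pi_by=0$. This proves (5).

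Let $Y$ be the invertible matrix formed from bases of $Y_1,\dots,Y_R$. The matrix $X^+\Omega(T_b')X^{+\top}$ is skew-symmetric with columns in $Y_b$. Hence $W'=Y\Delta Y^\top$ for a block diagonal $\Delta$. Then $Y^\top W'^{-1}Y=\Delta^{-1}$ is block diagonal, which is (6). ∎

*Proof of Theorem 3.5.* Fix $\theta$ as in Lemma A.2. Its value does not depend on which relaxed certificate is used. Write $x_i$ for the columns of $X$, and $a(i)$ for the term to which column $i$ belongs. Define
$$\Sigma_{b,i}=\theta^2I+\sum_{k\ne i}\Pi_bx_kx_k^\top\Pi_b.$$

**Claim.** There is a relaxed certificate such that, for all $b$ and $i$,
$$\|\Sigma_{b,i}^{-1/2}\Pi_bF_{a(i)}\|\lesssim\|\Sigma_{b,i}^{-1/2}\Pi_bx_i\|,\qquad\|\Pi_bF_{a(i)}\|\lesssim\|\Pi_bx_i\|. \tag{7}$$

**Proof of claim.** Add $\kappa F_{a(i)}g_i$ to the $i$th column of the given certificate, where the $g_i$ are independent standard Gaussians and $\kappa=\eta^2/(20R\ell^2)$. With probability at least $3/4$, the perturbation has norm at most $\eta^2/(2\ell)$.

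In that event, (C1) and (C3) hold with $\eta/2$. By (F3), $P_X^\perp$ changes by at most $\eta/(2\ell)$. Each singular value in (C2) therefore retains at least a fraction $1-1/(2\ell)$ of its size, and their product retains at least half.

The matrix $\Sigma_{b,i}$ does not depend on $g_i$. So by (F1), each inequality in (7) holds with factor $1/(\kappa\delta)$, except with probability $\delta$. There are $4R^2$ inequalities, and $\delta=1/(16R^2)$ proves the claim.

We use this certificate from now on. Let $\mathcal E_a\subset\mathbb R^{2R}$ be the coordinate plane of term $a$.

**Claim.** For each $b$ there is an index $\pi(b)$ such that the projectors onto $Y_b$ and $\mathcal E_{\pi(b)}$ differ by $\lesssim\theta$.

**Proof of claim.** By (5), $s_{2R-1}(\Pi_bX)\le\theta$. Let $\mathcal V$ be spanned by $\operatorname{col}F_b'$ and the top $2R-2$ left singular vectors of $\Pi_bX$. Let $P$ project onto $\mathcal V^\perp$. Then
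$$\dim\mathcal V\le2R+\ell-2,\qquad P=P\Pi_b,\qquad\|PX\|\le\theta,\qquad\|P\Sigma_{b,i}^{1/2}\|\le\sqrt2\,\theta.$$

Take a unit vector $c\in Y_b$. By (5), there is a vector $e$ with $\|e\|\le1$ such that
$$c_i\Pi_bx_i=\theta e-\sum_{k\ne i}c_k\Pi_bx_k.$$
The right side is the image of a vector of norm at most $\sqrt2$ under the matrix $H=[\theta I,(\Pi_bx_k)_{k\ne i}]$. Since $HH^\top=\Sigma_{b,i}$, we get $|c_i|\,\|\Sigma_{b,i}^{-1/2}\Pi_bx_i\|\le\sqrt2$. Combining this with (7),
$$|c_i|\,\|PF_{a(i)}\|\le|c_i|\,\|P\Sigma_{b,i}^{1/2}\|\,\|\Sigma_{b,i}^{-1/2}\Pi_bF_{a(i)}\|\lesssim\theta. \tag{8}$$

On the other hand, (C3) and (F2) give, for $a\ne a'$,
$$\eta/2\le\|P[X,F_a,F_{a'}]\|\le\theta+\|PF_a\|+\|PF_{a'}\|.$$
Our choice of $K$ ensures $\theta\le\eta/4$. So at most one index $a$ has $\|PF_a\|<\eta/8$. By (8), the coordinates of $c$ belonging to any other term are $\lesssim\theta$.

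Since $c$ is a unit vector and $\theta$ is small, the exceptional index exists. It does not depend on $c$, and we call it $\pi(b)$. Fact (F3) completes the claim.

**Claim.** After changing signs, $\|u_{\pi(b)}^j-v_b^j\|\lesssim\theta$ for all $j$.

**Proof of claim.** Choose $i$ with $a(i)=\pi(b)$. The $i$th coordinate vector is within $\lesssim\theta$ of $Y_b$, so (5) gives $\|\Pi_bx_i\|\lesssim\theta$. By (7), $\|\Pi_bF_{\pi(b)}\|\lesssim\theta$. The norm of the $j$th column of this matrix is the distance from $u_{\pi(b)}^j$ to the line through $v_b^j$.

**Claim.** The map $\pi$ is a bijection.

**Proof of claim.** Suppose $\pi(b)=\pi(b')=a$ with $b\ne b'$. Let $e,e'$ be the coordinate vectors of $\mathcal E_a$. Let $c$ be the projection of $e$ onto $Y_b$, and $c'$ the projection of $e'$ onto $Y_{b'}$. By (6),
$$1\lesssim\frac1{|\lambda_a\zeta_a|}=\big|e^\top W^{-1}e'-c^\top W'^{-1}c'\big|\lesssim\frac\theta\lambda+\frac\epsilon{\lambda^2}\lesssim\frac1K.$$
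This is false when $K$ is a large enough power of $Q$.

It remains to compare weights. Relabel so that $\pi$ is the identity, and put $t_a'=v_a^1\otimes\cdots\otimes v_a^\ell$. Then $\|t_a-t_a'\|\lesssim\theta$. Applying $X^+\Omega(\cdot)X^{+\top}$ shows that
$$\max_a|\alpha_a|\lesssim\Big\|\sum_a\alpha_at_a\Big\|\qquad\text{for all }\alpha\in\mathbb R^R.$$
Since $\theta$ is small, the same holds with $t_a'$ in place of $t_a$. Finally,
$$\sum_a(\lambda_a'-\lambda_a)t_a'=T'-T+\sum_a\lambda_a(t_a-t_a')$$
has norm $\lesssim\theta$. Thus $|\lambda_a-\lambda_a'|\lesssim\theta$ and $\|T_a-T_a'\|\lesssim\theta$. As $\theta\lesssim\epsilon/\lambda$, the theorem follows. ∎

### A.3 Existence of certificates

Assume the decomposition is $\sigma$-LP. In this subsection, $\lesssim$ hides an absolute power of $R\ell/\sigma$.

Draw independent standard Gaussians $g_{c,1},\dots,g_{c,\ell}\in\mathbb R^\ell$ for each $c\in[R]$. For an ordered pair $a\ne b$, set $m_a=\ell$, $m_b=3$, and $m_c=2$ otherwise. Let $M=M_{ab}$ have the columns $F_cg_{c,i}$ with $i\le m_c$. There are $N=2R+\ell-1$ of them.

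Writing $m(S)=\sum_{c\in S}m_c$, we have
$$m(S)\le2|S|+\ell-1,\qquad m(S)\le r(S) \tag{9}$$
for every nonempty $S$. For singletons, the second inequality uses $r(\{c\})=\ell$.

Enumerate the columns of $M$ as $\xi_i=A_ig_i$, where $A_i=F_{c(i)}$. We first bound their volume.

**Lemma A.3.** *With probability at least $1-N\delta$, we have $\operatorname{vol}M\ge(\delta\sigma/\sqrt{e\ell})^N$. In particular, $M$ has full column rank almost surely.*

*Proof.* A polynomial is *stable* if it has no zero with all variables in the open upper half-plane. Gurvits (2008) proves the following. If $f$ is stable and homogeneous of degree $N$ in $N$ variables, with nonnegative coefficients, then its coefficient of $x_1\cdots x_N$ is at least
$$\frac{N!}{N^N}\ \inf_{x>0}\frac{f(x)}{x_1\cdots x_N}.$$

Let $f(x)$ be the $N$th elementary symmetric function of the eigenvalues of $\sum_ix_iA_iA_i^\top$. It is the coefficient of $t^{D-N}$ in $\det(tI+\sum_ix_iA_iA_i^\top)$. This determinant is stable, and differentiation and real specialization preserve stability or give zero (Wagner, 2011). So $f$ is stable or zero. By Cauchy–Binet, its coefficients are nonnegative and its coefficient of $x_1\cdots x_N$ equals $\mathbb E(\operatorname{vol}M)^2$.

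Reorder so that $x_1\ge\dots\ge x_N>0$. By (9), the matrix $\sum_{i\le k}A_iA_i^\top$ has at least $k$ eigenvalues of size at least $\sigma^2$. Hence the $k$th eigenvalue of $\sum_ix_iA_iA_i^\top$ is at least $x_k\sigma^2$. It follows that $f(x)\ge\sigma^{2N}x_1\cdots x_N$, and so
$$\mathbb E(\operatorname{vol}M)^2\ge e^{-N}\sigma^{2N}.$$

Let $V_k^2=\mathbb E[(\operatorname{vol}M)^2\mid g_1,\dots,g_k]$. Given the earlier vectors, this is a positive semidefinite quadratic form in $g_k\in\mathbb R^\ell$ with trace $V_{k-1}^2$. By (F1), $V_k\ge\delta V_{k-1}/\sqrt\ell$ except with probability $\delta$. Multiplying over $k$ proves the lemma. ∎

Let $h_i$ be the distance from $\xi_i$ to the span of the other columns. Let $n_i^\top$ be the $i$th row of $M^+$, so that $\|n_i\|=1/h_i$. The next lemma shows that when $h_i$ is small, the whole subspace from which $\xi_i$ was drawn is constrained.

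**Lemma A.4.** *With probability at least $1-N^2\delta$, for all $i$ and $k$,*
$$\|P_M^\perp A_i\|\le\frac{h_i}\delta,\qquad\|A_i^\top n_k\|\le\frac{2h_i}{\delta h_k}.$$

*Proof.* Let $P_i$ project onto the orthogonal complement of all columns but the $i$th. By (F1), $h_i=\|P_iA_ig_i\|\ge\delta\|P_iA_i\|$ except with probability $\delta$. This gives the first bound, and the second for $k=i$.

For $k\ne i$, let $e$ be the unit vector along the part of $\xi_k$ orthogonal to all columns other than $i$ and $k$. It does not depend on $g_i$. So $|\langle e,\xi_i\rangle|\ge\delta\|A_i^\top e\|$ except with probability $\delta$.

The vector $n_k$ is orthogonal to all columns but the $k$th, so $n_k=P_in_k+\beta e$ for some $\beta$. From $\langle n_k,\xi_i\rangle=0$ we get $|\beta\langle e,\xi_i\rangle|\le h_i/h_k$. Therefore
$$\|A_i^\top n_k\|\le\frac{\|P_iA_i\|}{h_k}+|\beta|\,\|A_i^\top e\|\le\frac{2h_i}{\delta h_k}.\qquad∎$$

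Put $G=\sqrt{10R}\,\ell$ and $\delta=(R\ell)^{-C}$, for a large absolute $C$. In the Kruskal case, order the modes beforehand so that $k_1\ge k_2\ge\cdots$. By Markov's inequality, (F1) and a union bound, the following hold together with probability at least $1/2$.

- **(E1)** The conclusions of Lemmas A.3 and A.4 hold for every pair $a\ne b$.
- **(E2)** $\sum_{c,i}\|g_{c,i}\|^2\le G^2$.
- **(E3)** Each $g_{c,i}$ is at distance at least $\delta$ from the span of the $g_{c,i'}$ with $i'\ne i$.
- **(E4)** For each $c$, $|g_{c,1}(1)|\ge\delta$, and the top $2\times2$ minor of $[g_{c,1},g_{c,2}]$ has absolute value at least $\delta^2$.

Fix such an outcome and a pair $a\ne b$. Let $h=h_{i_0}$ be the smallest of the $h_i$, so that $s_N(M)\ge h/\sqrt N$. Expanding $P_{i_0}\xi_{i_0}$ in the columns of $M$ gives coefficients $\alpha_k=\langle n_k,P_{i_0}\xi_{i_0}\rangle$ with
$$\Big\|\sum_k\alpha_k\xi_k\Big\|=h,\qquad\alpha_{i_0}=1,\qquad|\alpha_k|\le h/h_k. \tag{10}$$

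We now sort the terms by scale. Let $B$ be a large absolute power of $R\ell/\sigma$; the factors hidden in $\lesssim$ will not depend on $B$. For $t\ge0$, define
$$S_t=\{c(i):h_i\le B^th\},\qquad\mathcal W_t=\operatorname{span}\{\xi_k:c(k)\in S_t,\ k\ne i_0\}.$$
The sets $S_t$ are nonempty and nested, and $\dim\mathcal W_t=m(S_t)-1$.

**Lemma A.5.** *Suppose $B^{t+1}h\le1$, and let $P$ project onto $\mathcal W_{t+1}^\perp$. Then $\|P\xi_k\|\lesssim1/B$ whenever $c(k)\in S_{t+1}$, and $\|PF_{S_t}\|\lesssim1/B$.*

*Proof.* Put $\tau=B^{t+1}h\le1$. Columns with $c(k)\notin S_{t+1}$ have $h_k>\tau$. All other columns except $\xi_{i_0}$ are annihilated by $P$. By (10),
$$\|P\xi_{i_0}\|\le h+NGh/\tau\le2NGh/\tau,$$
which proves the first assertion.

Now let $h_i\le\tau/B$. Apply $P$ to the identity $A_i=P_M^\perp A_i+\sum_k\xi_kn_k^\top A_i$. Lemma A.4 gives
$$\|PA_i\|\le\frac{h_i}\delta+\frac{2NGh}\tau\cdot\frac{2h_i}{\delta h}+NG\,\frac{2h_i}{\delta\tau}\le\frac{7NG}{\delta B}.$$
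Every $F_c$ with $c\in S_t$ is such an $A_i$. ∎

*Proof of Theorem 3.6.* Set $X_c=F_c[g_{c,1},g_{c,2}]/G$.

**Claim.** This is an $(\eta,\nu)$-certificate with $\eta=\min_{a\ne b}s_N(M_{ab})/G$. One may take either $\nu=\eta^{\ell-2}$ or $\nu=\min_{a\ne b}\operatorname{vol}(M_{ab})/G^N$.

**Proof of claim.** The matrix $GX$ consists of columns of $M_{ab}$, which gives (C1). We also have $M_{ab}=[X,F_a,F_b]H$ with $\|H\|\le G$, which gives (C3).

Let $H_a=[g_{a,3},\dots,g_{a,\ell}]$. The matrix $P_X^\perp F_aH_a$ has least singular value at least $s_N(M_{ab})$ and volume at least $\operatorname{vol}(M_{ab})/G^{2R+1}$. Since $\|H_a\|\le G$, this gives (C2).

*Part (a).* We have $s_N(M)\ge\operatorname{vol}(M)/G^{N-1}$. By Lemma A.3, both $\eta$ and $\nu$ can be taken to be at least $(\sigma/(R\ell))^{O(R+\ell)}$. Theorem 3.5 applies.

*Part (b).* Suppose $B^{t+1}h\le1$. For $B$ large, Lemma A.5 gives $\|PF_{S_t}\|<\sigma$. By (F2),
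$$r(S_t)\le m(S_{t+1})-1.$$
Together with (9), this forces $S_{t+1}\supsetneq S_t$. When $|S_t|\ge2$, inequalities (2) and (9) also give
$$|S_{t+1}|-2\ge(1+\gamma/2)\,(|S_t|-2).$$
Thus $|S_t|-2\ge(1+\gamma/2)^{t-2}$ for every $t\ge2$ with $B^th\le1$. Since $|S_t|\le R$, we conclude that $h\ge B^{-O(\gamma^{-1}\log R)}$. This holds for every pair $a\ne b$. Apply Theorem 3.5 with $\nu=\eta^{\ell-2}$.

*Part (c).* It suffices to show that $h>B^{-2}$ for every pair, since then Theorem 3.5 applies with $\eta\ge(\sigma/(R\ell))^{O(1)}$ and $\nu=\eta^{\ell-2}$. Suppose instead that $h\le B^{-2}$.

Put $y_c=\sum_{k:\,c(k)=c}\alpha_kg_k\in\mathbb R^\ell$. By (10),
$$\Big\|\sum_cy_c(j)\,u_c^j\Big\|\le h\quad\text{for every }j,\qquad\|y_c\|\lesssim1/B\quad\text{for }c\notin S_1. \tag{11}$$

**Claim.** If $\beta=\max_c|y_c(j)|\ge2h/\sigma$, then more than $k_j$ indices satisfy $|y_c(j)|\ge\sigma\beta/(2R)$.

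**Proof of claim.** Otherwise these indices contribute a vector of norm at least $\sigma\beta$ to the sum in (11), by the Kruskal condition. The remaining indices contribute less than $\sigma\beta/2$. This gives $h>\sigma\beta/2$, a contradiction.

**Claim.** $|S_1|>k_2$.

**Proof of claim.** By (E3), $\|y_{c(i_0)}\|\ge\delta$. Apply the previous claim in a mode where this vector has a coordinate of size at least $\delta/\ell$. Since $k_j\ge2$, at least three indices have $\|y_c\|\gtrsim1$.

One of them lies outside $\{a,b\}$. For this index, $y_c$ is a combination of $g_{c,1}$ and $g_{c,2}$. By (E2) and (E4), $|y_c(j)|\gtrsim1$ for some $j\in\{1,2\}$. A second application of the previous claim gives more than $k_j\ge k_2$ indices with $\|y_c\|\gtrsim1$. For $B$ large, (11) places all of them in $S_1$.

We finish by forming a matrix $H$ with too many columns near $\mathcal W_2$. Take $\min(|S_2|,k_1)$ of the vectors $F_cg_{c,1}$ with $c\in S_2$. For each $j\ge2$, add $k_j$ of the mode-$j$ columns of $F_{S_1}$, which is possible by the last claim. By (3) and (9), the number of columns is
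$$\sum_j\min(|S_2|,k_j)\ge m(S_2)>\dim\mathcal W_2.$$
Lemma A.5 with $t=1$ and (F2) show that the least singular value of $H$ is $\lesssim1/B$.

However, $H$ is block triangular with respect to mode 1 and the remaining modes. By (E4) and the Kruskal condition, its diagonal blocks have least singular values at least $\sigma\delta$ and $\sigma$. Its off-diagonal block has norm at most $G$. Its least singular value is therefore at least $\sigma^2\delta/(3G)\gtrsim1$. For $B$ large, this is a contradiction. ∎

### A.4 Sample complexity

*Proof of Corollary 4.1.* For (a), the empirical law $\hat T$ satisfies $\mathbb E\|\hat T-T\|^2\le1/n$. Changing one sample moves it by at most $\sqrt2/n$. By McDiarmid's inequality, $\|\hat T-T\|\le\epsilon_n/2$ with probability at least $1-\beta$. The fitted model is then within $\epsilon_n$ of $T$, and Theorem 3.6 applies.

For (b), take the example of Theorem 3.3(a) with $\rho=1/2$. Let $z_1$ and $z_2$ equal $(2,1)$ on each $E_t$ of the respective mode, and let $z_3=\sum_{a\ge1}e_a$. Every mode-$j$ factor $x$ displayed in $T$ or $T'$ satisfies $\|x\|_\infty\le1$ and $1/2\le\langle z_j,x\rangle\le4$. The linear map
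$$\Lambda_jx=\frac1{2d_j}\Big(\langle z_j,x\rangle\mathbf 1+\frac x2,\ \ \langle z_j,x\rangle\mathbf 1-\frac x2\Big)\in\mathbb R^{2d_j}$$
sends each such factor to a nonnegative vector of total mass $\langle z_j,x\rangle$. Its singular values lie between $\Omega(1/R)$ and $O(1)$.

Apply $\Lambda_1\otimes\Lambda_2\otimes\Lambda_3$ to $T$ and $T'$, and divide by their common total mass, which is $\Theta(R)$. This gives two latent class models with class probabilities $\Theta(1/R)$, both $R^{-O(1)}$-LP. Some term of the second is at distance at least $R^{-O(1)}$ from every term of the first.

The total variation distance between the two models is at most $R^{O(1)}2^{-R/2}$. An estimator with the stated accuracy would distinguish them with probability $2/3$, and so needs $2^{\Omega(R)}$ samples. ∎
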